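# Near-Optimal Replacement with Uniformly Short Memory in Partially Observed Birth–Death Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the difficulty of solving replacement models with many hidden environment states, we ask how much of a component's degradation history must be remembered. The environment is a stationary, finite birth–death process, the degradation rate is strictly increasing in its state, and degradation is measured exactly at periodic inspections. We prove that the posterior distribution of the environment forgets the initial state geometrically, in expected total variation, with an absolute constant. The bound is independent of the number of states, the transition rates, the degradation rates and the inspection interval.

Two consequences follow for average-cost replacement when each new component starts in a stationary environment. With fixed costs, a policy that uses only the current degradation and the last $O(\log(1/\varepsilon))$ increments is within a factor $1+\varepsilon$ of optimal. Its memory depends otherwise only on a cost ratio and on the ratio of the extreme degradation rates. With downtime costs, the same accuracy is obtained from a fully observed model with one continuous coordinate and quasi-polynomially many discrete states. Examples show that the geometric order of forgetting is best possible and that monotonicity of the rates cannot be dropped. The absolute constant given by the proof is too weak for numerical use.

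## 1 Introduction

The wear of a wind turbine component is driven by conditions, such as load and temperature, that vary continuously and are hard to measure where they matter. A natural description of one such condition is a birth–death process on a grid of severity levels, with faster wear at higher levels. An accurate description needs many levels. When the level is hidden, however, the state of the replacement problem includes a probability distribution over all of them, and each added level adds a dimension. In this paper, we show that the memory needed for near-optimal replacement does not grow with the number of levels, however slowly or quickly the environment moves.

Ulukus et al. [17] established threshold policies for a component whose degradation rate is modulated by an observed continuous-time Markov chain (CTMC), and Abdul-Malak and Kharoufeh [1] treated several components in a shared environment. Makis and Jiang [13] formulated replacement under partial information as an optimal stopping problem. Our starting point is the work of Flory et al. [7], in which the environment is hidden and must be inferred from degradation increments. They studied the threshold structure of two partially observable Markov decision process (POMDP) models and computed policies on a grid over the belief simplex. Such a grid is exponential in the number $\ell$ of environment states, and they suggested aggregating states when $\ell$ is large. Bäuerle et al. [3] studied the corresponding filter with added Brownian noise, giving exact formulas for two states and approximations for more.

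An alternative to aggregation is to discard old observations. White and Scherer [18] and Kara and Yüksel [11] bounded the resulting loss for general POMDPs; see also [9]. These bounds rest on filter stability, meaning that the posterior forgets its initial condition. The classical rates depend on mixing properties of the hidden chain [2, 6]. Golowich et al. [8] replaced mixing by observability, obtaining a rate that depends on an observability constant and a prefactor that depends on $\ell$. Dobson et al. [5] exploited occasional revealing observations. Without such assumptions, Sharan et al. [15] showed that a window of order $\varepsilon^{-2}\log\ell$ predicts the next observation with average $L^1$ error $\varepsilon$, and that this order is necessary for general hidden Markov models.

These results do not give a bound that is uniform over the models considered here. The environment may mix arbitrarily slowly, and neighboring states may be arbitrarily hard to distinguish. A period without a transition reveals the state, but such periods may be arbitrarily rare. Monotone-filter arguments [12] are also unavailable, because the belief update can reverse the likelihood ratio order (Example 1).

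Our main result, Theorem 1, concerns a stationary birth–death environment with strictly increasing degradation rates and exact periodic inspections. It states that, given the last $m$ increments, learning the state $m$ periods ago changes the posterior by at most $\theta^{m-1}$ in expected total variation. Here $\theta<1$ is one number, valid for every such model. We know of no earlier parameter-free bound of this kind for integrated observations. Theorems 2 and 3 apply it to the two cost structures of [7]. The value of $\theta$ produced by the proof is extremely close to one, so the content of these results is their uniformity rather than a practical window length.

The proof uses several known tools: the local time density of Brydges et al. [4], a Ray–Knight identity [14], and a maximal inequality for reversible chains [16]. Rank-one matrices were used to prove forgetting by Kaijser [10], and the coupling of two conditioned chains by Douc et al. [6]. The new step is to show that two consecutive, nearly equal increments force the occupation times of regular periods to overlap. This creates a rank-one component in the belief update, and reversibility makes such pairs of increments occur at a universal frequency.

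Section 2 states the model, and Section 3 proves the forgetting theorem. Sections 4 and 5 treat fixed costs and downtime costs, respectively. Section 6 gives two examples that delimit the main result. One technical estimate is deferred to the Appendix.

## 2 Problem Formulation

We use the degradation model of [7]. The environment $\{Z(t)\}$ is an irreducible CTMC on $\mathcal S=\{1,\dots,\ell\}$, $\ell\ge2$, with generator $Q=[q_{ij}]$ and stationary distribution $p$. In state $i$, the component degrades at rate $r_i$. The following assumption holds throughout, except in Example 2.

**Assumption 1.** *The rates satisfy $0<r_1<\dots<r_\ell$, the generator satisfies $q_{ij}=0$ for $|i-j|>1$, and $Z(0)$ has distribution $p$.*

The condition on $Q$ is automatic for two states, as in the wind turbine bearing example of [7]. It excludes the three-state examples of that paper.

The cumulative degradation and the failure time are
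$$X(t)=\int_0^t r_{Z(u)}\,du,\qquad T=\inf\{t:X(t)\ge\xi\},$$
where $\xi>0$. We regard $X(t)$ as defined for all $t\ge0$. Inspections occur every $\delta$ time units. Write $Z_n=Z(n\delta)$, $X_n=X(n\delta)$, $Y_n=X_n-X_{n-1}$ and $\kappa=r_\ell/r_1$. The indicator of an event is denoted by $\mathbb I(\cdot)$.

A *policy* is a stopping time $\sigma\in\{1,2,\dots,\infty\}$ of the increments $Y_1,Y_2,\dots$. The component is replaced at time $T\wedge\sigma\delta$. As in [7], the next component starts afresh with environment distribution $p$. The cost and length of a cycle are
$$C_\sigma=c_0\,\#\{n\ge0:n\le\sigma,\ n\delta<T\}+c_1+f_1(Z_\sigma)\mathbb I(\sigma\delta<T)+f_2(Z(T))\mathbb I(T\le\sigma\delta),$$
$$T_\sigma=T\wedge\sigma\delta+\delta_1\mathbb I(\sigma\delta<T)+\delta_2\mathbb I(T\le\sigma\delta).$$
Here $c_0\ge0$ is the inspection cost, $c_1>0$ is the replacement cost, $0\le f_1,f_2\le c_2$, and $0\le\delta_1\le\delta_2$.

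The *fixed-cost model* has $f_1=0$, $f_2=c_2$ and $\delta_1=\delta_2=0$. In the *downtime model*, $f_k(i)$ is the expected revenue lost during an outage of length $\delta_k$ that begins in state $i$. The long-run average cost of a policy and its optimal value are
$$\gamma(\sigma)=\mathbb EC_\sigma/\mathbb ET_\sigma,\qquad \gamma^*=\inf_\sigma\gamma(\sigma).$$

The belief state is the Bayes posterior $\pi_n=\mathbb P(Z_n\in\cdot\mid Y_1,\dots,Y_n)$. For $n\ge m$, the *window belief* is
$$\pi_n^m=\mathbb P(Z_n\in\cdot\mid Y_{n-m+1},\dots,Y_n),$$
and we set $\pi_n^m=\pi_n$ for $n<m$. It is computed by starting the filter from $p$ at the beginning of the window.

Let $\|\cdot\|_{TV}$ be half of the $L^1$ distance, and define
$$e_{n,m}=\big\|\mathbb P(Z_n\in\cdot\mid Z_{n-m},Y_{n-m+1},\dots,Y_n)-\pi_n^m\big\|_{TV},\qquad \beta_m=\mathbb Ee_{m,m}.$$
By stationarity, $\mathbb Ee_{n,m}=\beta_m$. The Markov property and Jensen's inequality give
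$$\|\pi_n-\pi_n^m\|_{TV}\le\mathbb E(e_{n,m}\mid Y_1,\dots,Y_n),\qquad n\ge m.\tag{1}$$

## 3 Stability of the Belief State

This section leads to Theorem 1, which bounds $\beta_m$ uniformly over all models satisfying Assumption 1. Replacing $(Q,r)$ by $(\delta Q,\delta r)$, we may take $\delta=1$. Let $P=e^Q$. Inner products and unsubscripted norms refer to $L^2(p)$, on which $Q$ is self-adjoint. We write $[a,b]$ for the set of states between $a$ and $b$, inclusive, in either order.

### 3.1 Structural Results

Let $L=(L_i)$ be the vector of times spent in the states during the first period, so that $Y_1=r\cdot L$. A possible value $v$ of $L$ has an interval $R(v)$ as its support. For $a,b\in R(v)$, put
$$J_v(a,b)=\prod_{i:\ i,\,i+1\in[a,b]}\frac{I_0(z_i)}{I_1(z_i)},\qquad z_i=2\sqrt{q_{i,i+1}q_{i+1,i}v_iv_{i+1}},$$
where $I_k$ is the modified Bessel function. The relations $I_0>I_1>I_2$ and $I_0(z)=I_2(z)+2I_1(z)/z$ imply
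$$1<I_0(z)/I_1(z)\le1+2/z,\qquad z>0.\tag{2}$$

The first lemma is the birth–death case of the density in [4], arranged to display its dependence on the endpoints.

**Lemma 1.** *There is a finite measure $\nu$, not depending on $a$ or $b$, such that*
$$\mathbb P_a(L\in dv,\ Z_1=b)=\sqrt{p_b/p_a}\,\sqrt{v_av_b}\;J_v(a,b)\,\nu(dv).\tag{3}$$
*The right side is zero unless $a,b\in R(v)$.*

*Proof.* Give the $i$th unit vector the mass $e^{q_{ii}}$. This accounts for paths without jumps.

Now fix a support $[j_0,j_1]$ with $j_0<j_1$. Suppose $a\le b$, the other case being symmetric. A jump sequence with $n_i$ visits to each state $i$ contributes to the density of $L$ the product of its jump rates, multiplied by
$$\prod_i e^{q_{ii}v_i}\frac{v_i^{n_i-1}}{(n_i-1)!}.$$
Given the numbers of crossings of each edge, a sequence is specified by the order of the upward and downward departures from each state. The only restriction is that the last departure from each $i\ne b$ points toward $b$.

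Exclude these last departures, and let $n_i^+$ and $n_i^-$ count the remaining upward and downward departures from $i$. Then $n_i^++n_i^-=n_i-1$, and there are $\prod_i(n_i-1)!/(n_i^+!\,n_i^-!)$ sequences. The sum over crossing numbers therefore factors over edges. With $\hat q_i=\sqrt{q_{i,i+1}q_{i+1,i}}$, the edge $(i,i+1)$ contributes
$$\sum_{n\ge1}\frac{\hat q_i^{2n}v_i^{n-1}v_{i+1}^n}{(n-1)!\,n!}=\hat q_i\sqrt{v_{i+1}/v_i}\,I_1(z_i)\qquad\text{if }i<a,$$
$$q_{i,i+1}\sum_{n\ge0}\frac{(\hat q_i^2v_iv_{i+1})^n}{(n!)^2}=\hat q_i\sqrt{p_{i+1}/p_i}\,I_0(z_i)\qquad\text{if }a\le i<b,$$
and $\hat q_i\sqrt{v_i/v_{i+1}}\,I_1(z_i)$ if $i\ge b$. The square roots telescope. This gives (3), where $\nu$ has density
$$(v_{j_0}v_{j_1})^{-1/2}\exp\Big(\sum_iq_{ii}v_i\Big)\prod_{j_0\le i<j_1}\hat q_iI_1(z_i)$$
on this face of the simplex. Summing (3) over $a=b$ shows that the total mass of $\nu$ is the trace of $P$. □

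The next lemma places the states on a line, in units adapted to one period. Let $G=(I-Q)^{-1}$, $\mu_i=G_{ii}$ and $\mu(E)=\sum_{i\in E}\mu_i$.

**Lemma 2.** *There are numbers $s_1<\dots<s_\ell$ such that*
$$\sqrt{p_i/p_j}\,G_{ij}=\sqrt{\mu_i\mu_j}\,e^{-|s_i-s_j|},\tag{4}$$
$$2\sqrt{q_{i,i+1}q_{i+1,i}\mu_i\mu_{i+1}}=1/\sinh(s_{i+1}-s_i).\tag{5}$$
*Moreover, $\mu(E)\le e$ whenever $\operatorname{diam}E\equiv\max_{i,j\in E}|s_i-s_j|\le1$.*

*Proof.* Let $h_{ij}=\mathbb E_ie^{-\tau_j}$, where $\tau_j$ is the hitting time of $j$. Then $G_{ij}=h_{ij}\mu_j$. Because the chain cannot skip states, $h_{ik}=h_{ij}h_{jk}$ for $j\in[i,k]$. Define
$$s_{i+1}-s_i=-\tfrac12\log(h_{i,i+1}h_{i+1,i}).$$
By reversibility, the left side of (4) equals $\sqrt{G_{ij}G_{ji}}$, and (4) follows.

The inverse of the matrix $[e^{-|s_i-s_j|}]$ has $(i,i+1)$ entry $-1/(2\sinh(s_{i+1}-s_i))$. Inverting (4) thus gives (5).

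Finally, the symmetric matrix in (4) has Euclidean operator norm one. Testing it on the vector $(\sqrt{\mu_i}\,\mathbb I(i\in E))_i$ gives $e^{-1}\mu(E)^2\le\mu(E)$. □

### 3.2 Regular Periods

Fix an integer $D\ge1$ and a number $\lambda\in(0,1)$, and put $M=10D^2$. Let $F(i)=\mu_1+\dots+\mu_i$, with $F(0)=0$. For $k\ge1$, define
$$E_k=\{i:\ (k-1)/D\le F(i-1),\ \ F(i)\le(k+1)/D\}.$$
Then $\mu(E_k)\le2/D$.

We will need a count of these sets. The ball $\mathcal B(i)=\{j:|s_j-s_i|\le D\}$ is an interval $[j_0,j_1]$, with $j_0\le j_1$. By Lemma 2, its $\mu$-mass is at most $2eD\le6D$. Consequently,
$$\#\{k:\ (k+1)/D>F(j_0-1),\ \ (k-1)/D<F(j_1)\}\le6D^2+2\le M-2.\tag{6}$$
In particular, each ball meets at most $M$ of the sets $E_k$.

**Definition 1.** An occupation vector $v$ is *regular* if

- (R1) $\operatorname{diam}R(v)\le D$;
- (R2) $\sum_{i\in E_k}v_i<1/2$ for every $k$;
- (R3) $\mu\{i:0<v_i<\lambda\mu_i\}\le1/(4D)$.

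A period with occupation vector $v$, initial state $a$ and final state $b$ is *regular* if $v$ is regular and

- (R4) $v_i\ge\lambda\mu_i$ for all $i\in[a,b]$.

Write $P=P^\circ+P'$, where $P^\circ_{ab}=\mathbb P_a(Z_1=b,\text{ the period is regular})$. Irregular periods may be likely from particular initial states, but they are uniformly rare in operator norm.

**Lemma 3.** *There are absolute constants $D$ and $\lambda$ for which $\|P'\|\le\eta\equiv1/(128M)$ in every model satisfying Assumption 1.*

*Proof.* See the Appendix. □

We fix these constants from now on. The next lemma is the only place in the proof of Theorem 1 where monotonicity of the rates is used.

**Lemma 4.** *The real line can be partitioned into finitely many intervals, called cells, with the following properties.*

1. *For each state $i$, the set $\{r\cdot v:v\text{ regular},\ v_i>0\}$ meets at most $M$ cells.*
2. *If $v$ and $v'$ are regular and $r\cdot v$, $r\cdot v'$ lie in the same cell, then $\sum_i\sqrt{v_iv_i'}\ge\lambda/(2D)$.*

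*Proof.* For integers $1\le k\le DF(\ell)$, let $a_k=\min\{i:F(i)\ge k/D\}$. Cut the line into half-open intervals at the points
$$t_k=\tfrac12\big(r_{a_{k-1}}+r_{a_{k+1}}\big),\qquad 2\le k\le DF(\ell)-1.$$

For part 1, write $\mathcal B(i)=[j_0,j_1]$. By (R1), the set in question lies in $[r_{j_0},r_{j_1}]$. If $r_{j_0}<t_k<r_{j_1}$, then $a_{k+1}>j_0$ and $a_{k-1}<j_1$, so $k$ is counted in (6). The closed interval therefore meets at most $M$ cells.

For part 2, we first show that
$$\mu(R(v)\cap R(v'))\ge1/D.\tag{7}$$
Suppose otherwise. Write $R(v)=\{i,\dots,j\}$ and $R(v')=\{i',\dots,j'\}$, where $i\le i'$ without loss of generality. Choose $k\ge1$ with $(k-1)/D\le F(i'-1)<k/D$. The failure of (7) gives $F(j\wedge j')<(k+1)/D$, whether or not the supports intersect.

If $F(j')\le(k+1)/D$, then $R(v')\subseteq E_k$, contrary to (R2). Hence
$$F(j)<(k+1)/D<F(j').$$
Also $k\ge2$, since otherwise $R(v)\subseteq E_1$. Thus $t_k$ is defined, $a_{k-1}<i'$, and $j<a_{k+1}$.

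Every state strictly between $a_{k-1}$ and $a_{k+1}$ belongs to $E_k$. By (R2), the vector $v$ puts more than half of its mass on states at most $a_{k-1}$. It puts all of its mass on states below $a_{k+1}$. Since the rates are strictly increasing, $r\cdot v<t_k$. Symmetrically, $r\cdot v'>t_k$. The two values lie in different cells, a contradiction. This proves (7).

By (7) and (R3), both $v_i$ and $v_i'$ are at least $\lambda\mu_i$ on a set of $\mu$-mass at least $1/(2D)$. Part 2 follows. □

Let $\bar\nu$ be the image of $\nu$ under $v\mapsto r\cdot v$, and disintegrate $\nu$ as $\int\nu_y\,\bar\nu(dy)$. By Lemma 1,
$$W_y(a,b)=\sqrt{p_b/p_a}\int\sqrt{v_av_b}\,J_v(a,b)\,\nu_y(dv)$$
is the density of $\mathbb P_a(Y_1\in dy,Z_1=b)$ with respect to $\bar\nu$. Let $W_y^\circ$ be the same integral restricted to regular periods. Define the absolute constants
$$\bar J=\exp\Big(\frac{2\sinh D}{\lambda}\Big),\qquad \alpha=\Big(\frac{\lambda}{2D\bar J^2}\Big)^2\le\frac14.$$
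Matrix inequalities below are entrywise.

**Lemma 5.** *For almost every pair $y,y'$ in the same cell, there is a matrix $R$ of rank at most one such that*
$$\sqrt\alpha\;W^\circ_yW^\circ_{y'}\le R\le W_yW_{y'}.$$

*Proof.* In a regular period, (R4) and (5) give $z_i\ge\lambda/\sinh(s_{i+1}-s_i)$ on each edge of $[a,b]$. By (2), (R1) and the superadditivity of $\sinh$, we obtain $J_v(a,b)\le\bar J$. Put
$$u_y(a)=\int_{\{v\text{ regular}\}}\sqrt{v_a}\,\nu_y(dv),\qquad R(a,c)=\frac{\lambda}{2D}\sqrt{p_c/p_a}\;u_y(a)\,u_{y'}(c).$$
The two-period kernel is
$$(W_yW_{y'})(a,c)=\sqrt{p_c/p_a}\iint\sqrt{v_av'_c}\,\sum_b\sqrt{v_bv'_b}\,J_v(a,b)J_{v'}(b,c)\;\nu_y(dv)\,\nu_{y'}(dv').$$
Restrict the integrals to regular vectors, use $J\ge1$, and apply Lemma 4. This gives $W_yW_{y'}\ge R$.

In the corresponding formula for $W_y^\circ W_{y'}^\circ$, the sum over $b$ is at most $\bar J^2$, because $\sum_b\sqrt{v_bv'_b}\le1$. This gives the other inequality. □

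### 3.3 Uniform Geometric Forgetting

Group the periods into consecutive blocks of two. Call a block *matched* if its two increments lie in the same cell. Among the first $n$ blocks, let $S_n$ count the matched blocks, and let $S'_n$ count those containing an irregular period.

**Lemma 6.** *For every $n\ge0$,*
$$\mathbb E\exp(-\alpha S_n+2\alpha S'_n)\le\Big(1-\frac{\alpha}{16M}\Big)^n.$$

*Proof.* For a cell $C$, let $P_C(a,b)=\mathbb P_a(Y_1\in C,Z_1=b)$, and let $P^\circ_C$ be its restriction to regular periods. Each $P_C$ is self-adjoint by (3). The kernel of a matched block is $\sum_CP_C^2$.

Let $f\ge0$ have norm one. By Lemma 4, at each state at most $M$ of the functions $P_C^\circ f$ are nonzero. The Cauchy–Schwarz inequality and Lemma 3 give
$$\Big\langle f,\sum_CP_C^2f\Big\rangle=\sum_C\|P_Cf\|^2\ge\frac{\|P^\circ f\|^2}{M}\ge\frac{(\|Pf\|-\eta)_+^2}{M}.$$
Put $u=1-e^{-\alpha}\ge\alpha/2$. The matrix $P^2-u\sum_CP_C^2$ is self-adjoint and has nonnegative entries, so its norm is the maximum of its quadratic form over such $f$. The function $w\mapsto w^2-u(w-\eta)_+^2/M$ is increasing on $[0,1]$. Therefore
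$$\Big\|P^2-u\sum_CP_C^2\Big\|\le1-\frac{u(1-\eta)^2}{M}\le1-\frac{\alpha}{8M}.\tag{8}$$

Let $K_{ab}=\mathbb E_a[e^{-\alpha S_1+2\alpha S_1'};Z_2=b]$. Checking the four values of $(S_1,S_1')$ shows that
$$e^{-\alpha S_1+2\alpha S_1'}\le1-uS_1+(e^{2\alpha}-1)S_1'.$$
Since $e^{2\alpha}-1\le4\alpha$, it follows that
$$0\le K\le P^2-u\sum_CP_C^2+4\alpha(P'P+PP').$$
By (8) and Lemma 3, $\|K\|\le1-\alpha/(8M)+8\alpha\eta=1-\alpha/(16M)$. The expectation in the statement equals $\langle\mathbf 1,K^n\mathbf 1\rangle$, which is at most $\|K\|^n$. □

These lemmas combine to give the main result.

**Theorem 1.** *There is an absolute constant $\theta\in(0,1)$ such that, for every $\ell$, $Q$ and $r$ satisfying Assumption 1 and every $\delta>0$,*
$$\beta_m\le\theta^{m-1},\qquad m\ge1.$$
*Consequently, $\mathbb E\|\pi_n-\pi_n^m\|_{TV}\le\theta^{m-1}$ for all $n$.*

*Proof.* For $y=(y_1,\dots,y_m)$, let $H=W_{y_1}\cdots W_{y_m}$. The density of the observations with respect to $\bar\nu^m$ is $\rho=pH\mathbf 1$. All integrals below are over $\{\rho>0\}$. By Bayes' rule,
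$$\beta_m=\int\frac1{2\rho}\sum_{i,j}\Big|\sum_{i',j'}p_ip_{i'}\big(H_{ij}H_{i'j'}-H_{ij'}H_{i'j}\big)\Big|\,d\bar\nu^m.\tag{9}$$
The differences in (9) are the entries of $(H\otimes H)(I-\Sigma)$, where $\Sigma$ exchanges the two coordinates of $\mathcal S^2$.

Put $n=\lfloor m/2\rfloor$. For $k\le n$, let
$$U_k=W_{y_{2k-1}}W_{y_{2k}},\qquad U_k^\circ=W^\circ_{y_{2k-1}}W^\circ_{y_{2k}}.$$
Let $U_*=W_{y_m}$ if $m$ is odd, and $U_*=I$ otherwise. Let $R_k$ be the matrix of Lemma 5 if block $k$ is matched, and zero otherwise. Define
$$\Gamma_k=U_k\otimes U_k-R_k\otimes R_k\ge0.$$

Because $R_k$ has rank at most one, $(R_k\otimes R_k)(I-\Sigma)=0$. Moreover, $\Sigma$ commutes with every matrix of the form $U\otimes U$. Hence
$$(H\otimes H)(I-\Sigma)=\Gamma_1\cdots\Gamma_n(U_*\otimes U_*)(I-\Sigma).$$
The triangle inequality in (9) now gives
$$\beta_m\le\int\rho^{-1}\,(p\otimes p)\,\Gamma_1\cdots\Gamma_n(U_*\otimes U_*)\mathbf 1\;d\bar\nu^m.\tag{10}$$

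Set $\widetilde U_k=U_k^\circ+e^\alpha(U_k-U_k^\circ)$. For an unmatched block, $\Gamma_k\le\widetilde U_k\otimes\widetilde U_k$. For a matched block, Lemma 5 gives
$$\Gamma_k\le U_k\otimes U_k-\alpha\,U_k^\circ\otimes U_k^\circ\le e^{-\alpha}\,\widetilde U_k\otimes\widetilde U_k.$$
The last inequality follows by expanding both sides in $U_k^\circ$ and $U_k-U_k^\circ$ and using $1-\alpha\le e^{-\alpha}$. Also,
$$p\,\widetilde U_1\cdots\widetilde U_nU_*\mathbf 1=\rho\;\mathbb E(e^{\alpha S_n'}\mid y).$$
Substitute these relations into (10). Since $S_n$ is a function of the observations, Jensen's inequality yields
$$\beta_m\le\mathbb E\Big[e^{-\alpha S_n}\big(\mathbb E(e^{\alpha S'_n}\mid Y_1,\dots,Y_m)\big)^2\Big]\le\mathbb Ee^{-\alpha S_n+2\alpha S_n'}.$$
Lemma 6 proves the first assertion with $\theta=(1-\alpha/(16M))^{1/2}$. The second follows from (1). □

## 4 Replacement with Fixed Costs

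For the fixed-cost model, we show that the required memory is also independent of the failure threshold, and hence of the component's lifetime. Put $\bar c=c_0+c_1+c_2$. For a working component with degradation $x$ and belief $\pi$, define
$$A(x,\pi)=\inf_{\sigma\ge1}\mathbb E_{x,\pi}\Big[c_0\#\{1\le n\le\sigma:n\delta<T\}+c_2\mathbb I(T\le\sigma\delta)-\gamma^*(T\wedge\sigma\delta)\Big].\tag{11}$$
This is the relative cost of continuing rather than replacing at once. The horizon is bounded, since $T\le\xi/r_1$. By backward induction, it is optimal to replace when $A(X_n,\pi_n)>0$.

**Lemma 7.** *For all $0\le x<\xi$ and all beliefs $\pi,\pi'$,*
$$|A(x,\pi)-A(x,\pi')|\le2\kappa\bar c\,\|\pi-\pi'\|_{TV}.$$
*Moreover, $A(x,\pi)\le0$ when $x<\xi-r_\ell\delta$.*

*Proof.* Every cycle contains at least $T_\sigma/\delta$ inspections. Running to failure costs at most $c_0T/\delta+\bar c$ and lasts at least $\xi/r_\ell$. Hence
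$$0\le\gamma^*-c_0/\delta\le\bar c\,r_\ell/\xi.$$
With $t=T\wedge\sigma\delta\le\xi/r_1$, the number of inspections in (11) lies between $t/\delta-1$ and $t/\delta$. The random variable in (11) therefore lies in $[-c_0-\kappa\bar c,\ c_2]$, an interval of length at most $2\kappa\bar c$. For each fixed rule its expectation is linear in $\pi$. Taking the infimum over rules proves the first assertion.

If $x<\xi-r_\ell\delta$, the rule $\sigma=1$ has value $c_0-\gamma^*\delta\le0$. □

Let $\sigma_m$ be the policy that replaces a working component at the first epoch $n\ge1$ at which $A(X_n,\pi_n^m)>0$. Its decisions depend only on $X_n$ and the last $m$ increments.

**Theorem 2.** *Consider the fixed-cost model under Assumption 1, and let $0<\varepsilon\le1$. If*
$$m\ge1+\frac{\log\big(8\kappa^2\bar c/(c_1\varepsilon)\big)}{\log(1/\theta)},$$
*then $\gamma(\sigma_m)\le(1+\varepsilon)\gamma^*$.*

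*Proof.* Write $A_n=A(X_n,\pi_n)$, with positive and negative parts $A_n^\pm$. We have $\inf_\sigma\mathbb E(C_\sigma-\gamma^*T_\sigma)=0$. Summing the one-step losses in the optimality equation for (11) shows that, for any policy,
$$\mathbb E(C_\sigma-\gamma^*T_\sigma)=\sum_{n\ge1}\mathbb E\Big[\mathbb I(n\delta<T)\big(A_n^+\mathbb I(\sigma>n)+A_n^-\mathbb I(\sigma=n)\big)\Big].$$
Denote this quantity by $\mathcal R$ when $\sigma=\sigma_m$.

A loss occurs only if exactly one of $A_n$ and $A(X_n,\pi_n^m)$ is positive. The loss is then at most their absolute difference, and Lemma 7 forces $X_n\in\mathcal X\equiv[\xi-r_\ell\delta,\xi)$. Since $X_n$ is a function of the increments, Lemma 7 and (1) give
$$\mathcal R\le2\kappa\bar c\sum_{n>m}\mathbb E\big[e_{n,m}\,\mathbb I(X_n\in\mathcal X)\big].$$

Extend the stationary environment to negative times, and shift the $n$th term back by $n$ periods. The sum becomes
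$$\mathbb E\Big[e_{0,m}\sum_{n>m}\mathbb I(Y_{1-n}+\dots+Y_0\in\mathcal X)\Big].$$
Each increment is at least $r_1\delta$, so at most $\lceil\kappa\rceil\le2\kappa$ of these partial sums lie in $\mathcal X$. By Theorem 1,
$$\mathcal R\le4\kappa^2\bar c\,\beta_m\le c_1\varepsilon/2.$$
Since $\mathbb EC_{\sigma_m}\ge c_1$, we conclude that
$$\frac{\gamma(\sigma_m)}{\gamma^*}=\frac{\mathbb EC_{\sigma_m}}{\mathbb EC_{\sigma_m}-\mathcal R}\le\frac1{1-\varepsilon/2}\le1+\varepsilon.\qquad\square$$

Theorem 2 bounds the memory of a good policy, but that policy is defined through the POMDP value function. The next section removes the belief simplex from the optimization as well.

## 5 Replacement with Stochastic Downtime Costs

We now allow the general costs of Section 2, which include both models of [7]. Replacement may be attractive long before failure, so the window will depend logarithmically on the lifetime. Define
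$$N=\lceil\xi/(r_1\delta)\rceil,\qquad\bar C=Nc_0+c_1+c_2,\qquad\bar q=\max_i|q_{ii}|,\qquad\Delta=\min_i(r_{i+1}-r_i).$$

Fix $h>0$. The *symbol* of an increment $y$ is $y$ itself if $y\in\{r_1\delta,\dots,r_\ell\delta\}$. Otherwise it is the interval $[kh,(k+1)h)$ containing $y$. The *word* $w_n$ lists the symbols of the last $m\wedge n$ increments. Put $\bar\pi(w_n)=\mathbb P(Z_n\in\cdot\mid w_n)$. By stationarity, this distribution depends only on the word.

**Lemma 8.** *For every $n$,*
$$\mathbb E\|\pi_n-\bar\pi(w_n)\|_{TV}\le\theta^{m-1}+mh\bar q/\Delta.$$

*Proof.* Let $\widetilde Y_k=Y_k$ when the symbol of $Y_k$ is a point. Otherwise draw $\widetilde Y_k$ uniformly from the symbol of $Y_k$, using independent randomness. We first compare the laws of $(Y_1,Z_1)$ and $(\widetilde Y_1,Z_1)$ from a fixed initial state.

Uniformize the chain at rate $\bar q$. Condition on the number $k$ of clock rings in the period and on the successive states. If the state never changes, the two variables agree.

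Otherwise, condition also on all ring times except that of the first change. This time is uniform on an interval of length $s\delta$, where $s$ is the sum of two adjacent spacings of $k$ uniform points in $[0,1]$. Thus $Y_1$ is uniform on an interval of length at least $\Delta s\delta$. Redrawing changes its density only in the two end intervals of the grid, and the total variation error is at most $h/(2\Delta s\delta)$.

We have $\mathbb E(1/s\mid k)=k$, because $s=1$ for $k=1$ and $s$ is $\mathrm{Beta}(2,k-1)$ for $k\ge2$. Since $\mathbb Ek=\bar q\delta$, the one-period error is at most $h\bar q/(2\Delta)$.

Over a window, the joint law of the increments and the final state therefore changes by at most $mh\bar q/(2\Delta)$. Given the redrawn increments, the final state has distribution $\bar\pi(w_n)$. Apply the error bound once to the joint law and once to the marginal law of the increments. The triangle inequality gives
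$$\mathbb E\|\pi_n^m-\bar\pi(w_n)\|_{TV}\le mh\bar q/\Delta.$$
Theorem 1 completes the proof. □

Define the *word model* by one change to the original dynamics. At each epoch $n$, after the increment is recorded and before the decision is made, the environment is redrawn from $\bar\pi(w_n)$.

Expected costs and transitions now depend on the observed history only through $(X_n,w_n)$. The word model is therefore a fully observed stopping problem with bounded horizon. It has an average-cost optimal policy $\hat\sigma$ whose decisions depend only on this pair. The same policy can be applied to the original system.

**Theorem 3.** *Suppose Assumption 1 holds, with any of the costs of Section 2. For $0<\varepsilon\le1$, set*
$$B=\frac{16N\kappa\bar C}{c_1\varepsilon},\qquad m=1+\Big\lceil\frac{\log B}{\log(1/\theta)}\Big\rceil,\qquad h=\frac{\Delta}{Bm\bar q}.$$
*Then $\gamma(\hat\sigma)\le(1+\varepsilon)\gamma^*$ in the original system. A state of the word model consists of one degradation level and one of at most*
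$$2\big(\ell+1+Bm\,\bar q\delta\,r_\ell/\Delta\big)^{m}\tag{12}$$
*words.*

*Proof.* There are at most $\ell+1+r_\ell\delta/h$ symbols, which gives (12).

Suppose that, in the original system, the environment is redrawn from $\pi_n$ at every epoch. By induction, this preserves the joint law of $Y_1,\dots,Y_n$ and the environment path during period $n+1$. Cycle costs and lengths are sums of functions of these variables, so their expectations are unchanged for every policy.

Couple this version of the original system with the word model, making the redraws agree for as long as possible. By Lemma 8, they disagree during a cycle with probability at most
$$\frac{2N}{B}=\frac{u\,c_1}{\kappa\bar C},\qquad\text{where }u=\varepsilon/8.$$
In both models, $C_\sigma\le\bar C$ and $T_\sigma\le\bar T\equiv\xi/r_1+\delta_2$. For any policy, the expected cycle costs thus differ by at most $uc_1$. The expected cycle lengths differ by at most $uc_1\bar T/(\kappa\bar C)$.

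In either model, running to failure has average cost at most $\kappa\bar C/\bar T$. An optimal policy therefore has expected cycle length at least $c_1\bar T/(\kappa\bar C)$, and expected cycle cost at least $c_1$. Moving that policy to the other model multiplies its average cost by at most $(1+u)/(1-u)$.

Apply this first to an optimal policy of the original system and then to $\hat\sigma$. We obtain
$$\gamma(\hat\sigma)\le\Big(\frac{1+u}{1-u}\Big)^2\gamma^*\le(1+\varepsilon)\gamma^*.\qquad\square$$

A grid on the belief simplex has $\ell-1$ dimensions, whereas the exponent in (12) is $O(\log B)$ and does not involve $\ell$. Suppose the environment grid is refined with $B$ bounded, and with $\bar q\delta$ and $r_\ell/\Delta$ growing polynomially in $\ell$. Then the number of words is polynomial in $\ell$. Its dependence on $1/\varepsilon$ is quasi-polynomial.

## 6 Examples

Two examples show the limits of Theorem 1. In both, $\delta=1$.

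**Example 1.** Forgetting need not be faster than geometric. Let $\ell=2$. An increment $y\in(r_1,r_2)$ determines the occupation vector $v$, and (2) gives
$$\det W_y=v_1v_2\big(1-J_v(1,2)^2\big)<0.$$
Thus, after any such increment, a higher prior probability of state 2 produces a lower posterior probability of state 2.

For two states, (9) reduces to
$$\beta_m=2p_1p_2\int\rho^{-1}\prod_{k=1}^m|\det W_{y_k}|\;d\bar\nu^m.$$
Choose a nondegenerate compact interval $E\subset(r_1,r_2)$. On $E$, the determinants have absolute value at least some $d>0$, and the row sums of $W_y$ are at most some $d'<\infty$. Hence
$$\beta_m\ge2p_1p_2\big(d\,\bar\nu(E)/d'\big)^m.$$

**Example 2.** Monotonicity of the rates cannot be dropped. Consider the stationary four-state birth–death chain with
$$q_{12}=q_{21}=q_{34}=q_{43}=b,\qquad q_{23}=q_{32}=a,\qquad r=(1,\ 2,\ 2+\epsilon,\ 1+\epsilon),$$
where $0<\epsilon<1$. Fix $m$, and let $\chi=\mathbb I(Z_0\in\{3,4\})$.

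When $a=0$, the law of $(Y_1,\dots,Y_m)$ given $\chi=1$ is its law given $\chi=0$, translated by $\epsilon$ in each coordinate. Apart from mass at most $me^{-b}$, this law has a density. Translation is continuous in $L^1$, so the two laws are within $me^{-b}+o(1)$ in total variation as $\epsilon\to0$. For $a>0$, the middle edge is crossed during the window with probability at most $ma$.

Let $a\to0$, then $\epsilon\to0$, and then $b\to\infty$. Given the increments alone, the probability of $\{Z_m\in\{3,4\}\}$ tends in mean to $1/2$. Given $Z_0$ as well, its mean distance from $\chi$ tends to zero. The supremum of $\beta_m$ over this family is therefore at least $1/2$ for every $m$.

If the states are relabeled in order of increasing rate, this chain is reversible and moves by at most two levels at a time. Theorem 1 thus also fails for increasing rates once jumps of size two are allowed.

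## Appendix: Proof of Lemma 3

As in Section 3, $\delta=1$. Let $\Phi$ be a nonnegative functional on paths of finite duration. Write $\|\Phi\|_{[t]}$ for the $L^2(p)$ operator norm of the matrix with entries $\mathbb E_a[\Phi(Z|_{[0,t]});Z(t)=b]$. Equivalently,
$$\|\Phi\|_{[t]}=\sup\Big\{\mathbb E\big[f(Z(0))\,\Phi(Z|_{[0,t]})\,g(Z(t))\big]:\ f,g\ge0,\ \|f\|=\|g\|=1\Big\}.$$
Define $\|\Phi\|_{[\zeta]}$ in the same way, where $\zeta$ is an independent exponential time of mean one. Note that $\mathbb P_a(Z(\zeta)=b)=G_{ab}$ and $\|G\|=1$.

Two preliminary lemmas are needed. The first transfers estimates from time $\zeta$ to time one.

**Lemma 9.** *Let $\Psi$ and $\Phi$ be nonnegative. Suppose that, for every $u\in(0,1)$, almost surely*
$$\Psi(Z|_{[0,1]})\le\Phi(Z|_{[0,u]})+\Phi(Z|_{[u,1]}).$$
*Then $\|\Psi\|_{[1]}\le11\|\Phi\|_{[\zeta]}$.*

*Proof.* For $g\ge0$, let $g^*=\sup_{t\ge0}e^{tQ}g$. The maximal inequality for reversible chains states that $\|g^*\|\le2\|g\|$; see [16]. Indeed, $(e^{tQ}g)(Z(t))$ is a reversed martingale whose conditional expectation given $Z(0)$ is $(e^{2tQ}g)(Z(0))$, so Doob's inequality applies.

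For $f,g\ge0$ of norm one, the Markov property gives
$$\int_0^1\mathbb E\big[f(Z(0))\Phi(Z|_{[0,u]})g(Z(1))\big]du\le e\int_0^\infty e^{-u}\,\mathbb E\big[f(Z(0))\Phi(Z|_{[0,u]})g^*(Z(u))\big]du.$$
The right side is at most $2e\|\Phi\|_{[\zeta]}$. By reversibility and stationarity, the term involving $Z|_{[u,1]}$ has the same bound, with $f^*$ in place of $f$. Finally, $4e<11$. □

The second lemma is a form of the Ray–Knight theorem (cf. [4, 14]). Let $\{\phi(s)\}$ be a stationary complex Ornstein–Uhlenbeck process whose real and imaginary parts are independent and centered, each with covariance $\frac12e^{-|s-s'|}$.

**Lemma 10.** *Let $v$ be the occupation vector up to time $\zeta$. Given $Z(0)=a$ and $Z(\zeta)=b$, the vector $(v_i/\mu_i)_{i\in[a,b]}$ has the law of $(|\phi(s_i)|^2)_{i\in[a,b]}$. In particular, $v_a/\mu_a$ is exponential with mean one.*

*Proof.* Let $V$ be a nonnegative diagonal matrix supported on $[a,b]$. The Feynman–Kac formula gives
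$$\mathbb E_a\big[e^{-\sum_iV_{ii}v_i};Z(\zeta)=b\big]=(I-Q+V)^{-1}_{ab}.$$
Since $I-Q+V$ is tridiagonal, the relevant cofactor involves no diagonal entry indexed by $[a,b]$. It is therefore independent of $V$. By Cramer's rule, the conditional Laplace transform is
$$\frac{\det(I-Q)}{\det(I-Q+V)}=\frac1{\det(I+GV)}.$$
By (4) and the Gaussian determinant formula, this equals $\mathbb E\exp\big(-\sum_iV_{ii}\mu_i|\phi(s_i)|^2\big)$. □

We now bound four events whose union contains every irregular period.

*Failure of (R1).* Let $\Phi$ indicate that a path's range has diameter greater than $D/2$. Such a path, started at $a$, visits the nearest state at distance greater than $D/4$ on at least one side of $a$. For either of these two states $i$,
$$\mathbb P_a(\tau_i<\zeta,\ Z(\zeta)=b)=G_{ai}G_{ib}/\mu_i.$$
Furthermore,
$$|s_a-s_i|+|s_i-s_b|\ge\max\{D/4,\ |s_a-s_b|\}\ge D/8+|s_a-s_b|/2.$$
By (4),
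$$\sqrt{p_a/p_b}\;\mathbb E_a[\Phi;Z(\zeta)=b]\le2e^{-D/8}\sqrt{\mu_a\mu_b}\,e^{-|s_a-s_b|/2}.$$
Lemma 2 gives
$$\sum_b\mu_be^{-|s_a-s_b|/2}\le\frac{2e}{1-e^{-1/2}}<14.$$
The Schur test with weights $\sqrt{\mu_a}$ yields $\|\Phi\|_{[\zeta]}\le28e^{-D/8}$. If a path violates (R1), one of its two pieces has diameter greater than $D/2$, wherever it is cut. By Lemma 9, this event has norm at most $308e^{-D/8}$.

*Failure of (R2) when (R1) holds.* The Cauchy–Schwarz inequality for the form $\langle f,(I-Q)f\rangle$ gives
$$p_if(i)^2\le\mu_i\langle f,(I-Q)f\rangle.$$
Let $V$ be multiplication by $D/2$ on $E_k$ and by zero elsewhere. Since $\mu(E_k)\le2/D$, summing over $E_k$ gives $\langle f,(Q+V)f\rangle\le\|f\|^2$. Thus $\|e^{Q+V}\|\le e$. By the Feynman–Kac formula and the exponential Markov inequality, the event $\{\sum_{i\in E_k}L_i\ge1/2\}$ has norm at most $e^{1-D/4}$.

If (R1) also holds, both endpoints lie in $\widehat E_k=\{i:\mathcal B(i)\cap E_k\ne\emptyset\}$. By (6), each state belongs to at most $M$ of these sets. For $f,g\ge0$ of norm one, the union over $k$ therefore contributes at most
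$$e^{1-D/4}\sum_k\|f\mathbf 1_{\widehat E_k}\|\,\|g\mathbf 1_{\widehat E_k}\|\le Me^{1-D/4}.$$

*Failure of (R3).* For a path with occupation vector $v$, let $\Phi=\sum_i\mu_i\mathbb I(0<v_i<\lambda\mu_i)$. A state counted for the whole path is counted for at least one of its two pieces. Lemma 9 therefore applies with $\Psi=\Phi$. By the strong Markov property at $\tau_i$ and Lemma 10,
$$\mathbb E_a[\Phi;Z(\zeta)=b]=\sum_i\mu_i\,\frac{G_{ai}}{\mu_i}\,(1-e^{-\lambda})\,G_{ib}\le\lambda(G^2)_{ab}.$$
Hence $\|\Phi\|_{[1]}\le11\lambda$, and the event $\{\Phi>1/(4D)\}$ has norm at most $44D\lambda$.

*Failure of (R4) when (R1) holds.* Let $\Phi$ indicate that a path's endpoints $a,b$ satisfy $|s_a-s_b|\le D$ and that $v_i<\lambda\mu_i$ for some $i\in[a,b]$. By Lemma 10,
$$\|\Phi\|_{[\zeta]}\le\psi(D,\lambda)\equiv\mathbb P\Big(\min_{0\le s\le D}|\phi(s)|^2<\lambda\Big).$$
For each $u$, the interval $[Z(0),Z(1)]$ is contained in $[Z(0),Z(u)]\cup[Z(u),Z(1)]$. The occupation times of either piece are at most those of the whole path. Lemma 9 thus bounds the norm of this event by $11\psi(D,\lambda)$.

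The function $\psi$ does not depend on the model. The process $\phi$ is a rescaled and time-changed planar Brownian motion, so it is continuous and almost surely never vanishes. Consequently, $\psi(D,\lambda)\to0$ as $\lambda\to0$ for each fixed $D$.

Adding the four bounds gives
$$\|P'\|\le308e^{-D/8}+Me^{1-D/4}+44D\lambda+11\psi(D,\lambda).$$
Since $M=10D^2$, we can choose $D$ so that the first two terms total at most $1/(256M)$. We then choose $\lambda$ so that the last two terms total at most $1/(256M)$. Neither choice depends on the model, and Lemma 3 follows. □
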